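\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\mc{\mathcal}
\def\ms{\mathsf}
\DeclareMathOperator{\tr}{tr}

\title{Matching Bounds on Space Overhead for Fault-tolerant Computation with Unencoded Inputs and Logarithmic-size Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many noisy qubits are needed to compute on $d$ qubits that arrive unencoded? We study this question in the model of Uthirakalyani, Nayak and Chatterjee, which has arbitrary gates of size $g$, initially unentangled ancillas and noiseless classical control. As $g$ grows, their lower bound on space overhead tends to the inverse quantum capacity. We replace it by an error exponent bound and, for noise of positive capacity, give a matching scheme for all polynomial-size circuits. If $g=\gamma\log_2 d$ and the reliability function of the noise strictly crosses $1/\gamma$ at a rate $R>0$, the optimal overhead is exactly $1/R$. For erasure probabilities in $[1/5,1/2)$, this settles every $\gamma$ but one critical value. For dephasing probabilities below $0.066$, we find a range of $\gamma$ in which computation is possible but the best overhead is $\Theta(\log d)$. This rests on a Plotkin-type bound for arbitrary approximate quantum codes.
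\end{abstract}

\section{Introduction}

The threshold theorem showed that weak noise can be overcome with poly-logarithmic space overhead \cite{AB}. Later work reduced this overhead to a constant \cite{Got14,FGL}. These results concern computations that start from a classical input, so the data can be created directly inside an error correcting code.

An unknown quantum input is harder to handle, since it meets the noise after only one layer of gates. Uthirakalyani, Nayak and Chatterjee \cite{UNC} used this to obtain a converse that depends on the gate size. They proposed tightening that converse and designing schemes that attain it. In this paper, we do both for gates of logarithmic size. For non-unitary qubit noise, we also show that sub-logarithmic gates cannot compute accurately at all.

\subsection{Related Work}

Fawzi et al.~\cite{FMS} proved that the space overhead is at least $1/Q(\mc N)$, where $Q(\mc N)$ is the quantum capacity of the noise. For $d$ unencoded inputs and gate size $g=o(d)$, the bound in \cite{UNC} is $g/I_c(\mc N^{\otimes g})$, where $I_c$ is the coherent information. The two bounds coincide for erasure and dephasing noise, and for any noise as $g\to\infty$. Long storage has an additional cost \cite{FMS,BHT}, which is negligible at polynomial depth.

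Christandl et al.~\cite{CFG} and Belzig and Yamasaki \cite{BY} gave fault-tolerant schemes with quantum inputs and outputs. These tolerate residual noise on the inputs, whereas \cite{UNC} requires the entire output to be accurate. Liu et al.~\cite{LDLM} obtained achievable rates for noiseless encoders of logarithmic depth. They also proved depth lower bounds for depolarizing noise, which correspond to light cones of logarithmic size.

Quantum error exponents were bounded from below by Hamada and by Barg (see \cite{Barg}). Above a critical rate, they were recently determined for generalized dephasing channels \cite{BCY} and erasure channels \cite{MF}. Classically, the best exponent for many codewords on a binary symmetric channel is half that for two codewords \cite{SGB}. Our dephasing result uses an approximate quantum version of this fact.

\subsection{Our Contribution}

We show that the space overhead is governed by the best code that fits in one gate and has error about $1/d$. The converse follows the reduction in \cite{UNC} from the first layer to parallel communication problems. We then use the fact that almost all of these problems must be solved with polynomially small error.

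The matching scheme has to overcome an obstacle. An optimal code fills a whole gate, so no gate can act on two code blocks, and halving the blocks would change the constant. We let the blocks interact through narrow links instead. The resulting overhead is the same for all polynomial depths.

Two consequences go beyond the existing bounds. First, we obtain exact overheads, which can exceed the bounds of \cite{FMS,UNC} by an arbitrarily large factor. Second, for weak dephasing there is a phase in which the overhead must grow as $\log d$, although those bounds are close to $1$. This lower bound holds for arbitrary gates and codes.

\subsection{Organization}

Sec.~\ref{sec:model} describes the model, and Sec.~\ref{sec:result} states and discusses the results. The three propositions are proved in Secs.~\ref{sec:conv}--\ref{sec:deph}, and Sec.~\ref{sec:concl} concludes. Appendix~\ref{app:plotkin} proves the Plotkin-type bound, and Appendix~\ref{app:cor} proves the corollaries.

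\section{Quantum Computation Model}
\label{sec:model}

The noise $\mc N$ is a fixed channel with a qubit input. Its output may be any finite-dimensional system, so that erasures are included. Logarithms are to base $2$, $h_2$ is the binary entropy, and $D(\cdot\|\cdot)$ is the binary relative entropy.

A gate of size $g$ is an arbitrary quantum instrument with at most $g$ input wires and a fixed number, at most $g$, of output qubits. It may create and discard qubits. A layer applies gates to disjoint sets of wires, with identity gates on idle wires. After each layer, $\mc N$ acts independently on every qubit. A noiseless classical controller receives the measurement outcomes and chooses the next layer. The width $N$ is the largest number of qubits output by a layer.

As in \cite{UNC}, the $d$ input qubits enter the first layer unencoded. The initial ancillas are in a product state, so we regard them as created inside the gates. After the last layer, an arbitrary noiseless operation $\mc D$ produces the output $QC(\rho)$.

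\subsection{Criteria for fault-tolerance}

Following \cite{UNC}, a circuit implements a unitary $U$ with accuracy $\epsilon$ if
\[
F\big(QC(\rho),U\rho U^\dagger\big)\ge1-\epsilon\qquad\text{for all $d$-qubit states }\rho,
\]
where $F$ is the squared fidelity.

An arbitrary $\mc D$ could perform the computation by itself. We therefore call an implementation \emph{proper} if it has polynomial depth and $\mc D$ is a single noiseless layer of gates of size $g$. For a given $g=g(d)$ and $d\to\infty$, we call an overhead $s=s(d)$:
\begin{itemize}
\item \emph{necessary}, if for each fixed $\epsilon<1$, every $\epsilon$-accurate implementation of any unitary has $N\ge(1-o(1))sd$;
\item \emph{sufficient}, if for all fixed $C,\delta>0$ and large $d$, every circuit of at most $d^C$ Clifford$+T$ gates on $d$ qubits has a proper $o(1)$-accurate implementation with $N\le(1+\delta)sd$;
\item \emph{optimal}, if it is both necessary and sufficient.
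\end{itemize}
Computation is \emph{impossible} if, for each fixed $\epsilon<1$ and large $d$, no unitary has an $\epsilon$-accurate implementation of any width.

\subsection{Finite blocklength quantities}

An $(n,k)$ code consists of a state $\Psi_{\ms{RA}}$, where $\ms R$ has $k$ qubits and $\ms A$ has $n$, and a decoder from the output of $\mc N^{\otimes n}$ on $\ms A$ to a $k$-qubit system $\ms L$. Its error is one minus the fidelity of the decoded state with the maximally entangled state $\Phi_{\ms{RL}}$.

Let $e(n,k)$ be the least possible error. By linearity, a pure $\Psi$ attains it. It is non-increasing in $n$ and non-decreasing in $k$, and $e(n,k)<1/2$ implies $k\le n$. Define
\[
\sigma(g,\theta)=\min\{n/k:\ k\ge1,\ n\le g,\ e(n,k)\le\theta\},
\]
with $\sigma=\infty$ if there is no such code.

For $R>0$, let $\underline E(R)$ and $\overline E(R)$ be the lower and upper limits of $-\frac1n\log e(n,\lceil Rn\rceil)$. When they agree, their common value $E(R)$ is the reliability function.

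\section{Matching Bounds for $\epsilon$-accurate Computing}
\label{sec:result}

The first two propositions bound the overhead from both sides by essentially $\sigma(g,1/d)$.

\begin{proposition}
\label{prop:conv}
Let $\epsilon+2^{-d}<1$ and $\Lambda=-\ln(1-\epsilon-2^{-d})$. For every $\theta>g\Lambda/d$, an $\epsilon$-accurate implementation of a $d$-qubit unitary satisfies
\[
N\ge\Big(d-\frac{g\Lambda}{\theta}\Big)\,\sigma(g,\theta).
\]
In particular, no such implementation exists if $\sigma(g,\theta)=\infty$.
\end{proposition}

\begin{proposition}
\label{prop:ach}
Suppose $Q(\mc N)>0$, and fix $\eta\in(0,1)$ and $C\ge1$. There is a constant $w$ such that the following holds for large $d$. Let $n$ and $k>w$ satisfy
\[
C^{-1}\log d\le n\le C\log d,\qquad (1+\eta)n\le g,\qquad e(n,k)\le d^{-1-\eta}.
\]
Then every circuit of at most $d^C$ Clifford$+T$ gates on $d$ qubits has a proper $o(1)$-accurate implementation with
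\[
N\le(1+\eta)^3\,\frac{n}{k-w}\,d .
\]
For dephasing noise, every $k\ge1$ is allowed, with $N\le(1+\eta)^4nd/k$.
\end{proposition}

The proofs are given in Secs.~\ref{sec:conv} and \ref{sec:ach}.

\subsection{Optimal space overhead}

For gates of logarithmic size, the two bounds can be expressed through error exponents.

\begin{corollary}
\label{cor:exp}
Let $Q(\mc N)>0$, $g=\lfloor\gamma\log d\rfloor$ and $R>0$. Overhead $1/R$ is necessary if $\overline E(R)<1/\gamma$, and sufficient if $\underline E(R)>1/\gamma$. Hence, if $\underline E>1/\gamma$ below some $R_\gamma>0$ and $\overline E<1/\gamma$ above it, the optimal overhead is $1/R_\gamma$.
\end{corollary}

The next corollary covers smaller and larger gates.

\begin{corollary}
\label{cor:ends}
(i) For every non-unitary qubit-to-qubit channel, there is a $\gamma_0>0$ such that computation is impossible for $g\le\gamma_0\log d$.

(ii) If $Q(\mc N)>0$, $g/\log d\to\infty$ and $g=o(d)$, the optimal overhead is $1/Q(\mc N)$.
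\end{corollary}

The threshold results in \cite{UNC} assume that a coherent information vanishes. Part (i) shows that, for small gates, arbitrarily weak non-unitary qubit noise already prevents accurate computation. Part (ii) shows that the overhead bound of \cite{UNC} cannot be improved for super-logarithmic gates.

For erasure noise, Corollary~\ref{cor:exp} gives an explicit formula.

\begin{corollary}
\label{cor:erasure}
Let $\mc N$ erase with probability $p\in(0,1/2)$, let $g=\lfloor\gamma\log d\rfloor$, and put $r_*=\min\{\frac12,\frac{4p}{1+3p}\}$. Computation is impossible if $\gamma<1/D(\frac12\|p)$. If $\gamma>1/D(r_*\|p)$, the optimal overhead is
\[
\frac1{1-2r},\qquad\text{where $r\in(p,r_*)$ solves } D(r\|p)=\frac1\gamma .
\]
For $p\ge1/5$, these cases cover every $\gamma\ne1/D(\frac12\|p)$.
\end{corollary}

For example, at $p=1/4$ the bounds of \cite{FMS,UNC} both equal $2$. In fact, computation is impossible for $\gamma<4.81$. The optimal overhead diverges at the critical value, is about $6.3$ at $\gamma=10$, and tends to $2$ as $\gamma\to\infty$.

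\subsection{A phase with logarithmic overhead}

In that example, constant overhead is available for every $\gamma$ above the critical value. Dephasing noise, $\mc N(\rho)=(1-p)\rho+pZ\rho Z$ with $0<p<1/2$, can behave differently. Put
\[
B=-\log\big(2\sqrt{p(1-p)}\big),\qquad c_k=\frac{2^{k-1}}{2^k-1},\qquad
a_1=B,\qquad a_k=c_kB+\tfrac12\quad(k\ge2).
\]

\begin{proposition}
\label{prop:deph}
For dephasing noise and $g=\lfloor\gamma\log d\rfloor$, the following hold.
\begin{enumerate}
\item[(i)] If $\gamma<1/B$, computation is impossible.
\item[(ii)] If $1/B<\gamma<2/(B+1)$, an overhead $\Omega(\log d)$ is necessary and an overhead $O(\log d)$ is sufficient.
\item[(iii)] If $\gamma>2/B$, a constant overhead is sufficient.
\item[(iv)] For each fixed $k\ge1$, overhead $\frac{\log d}{ka_k}$ is necessary if $\gamma<1/a_{k+1}$, and overhead $\frac{\log d}{kc_kB}$ is sufficient if $\gamma>1/(c_kB)$. In particular, the optimal overhead is $(\log d)/B$ for $1/B<\gamma<6/(4B+3)$.
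\end{enumerate}
\end{proposition}

The proof is given in Sec.~\ref{sec:deph}. The interval in (ii) is non-empty exactly when $p<(2-\sqrt3)/4\approx0.067$. At $p=0.01$, for instance, the overhead is $\Theta(\log d)$ for $0.43\le\gamma\le0.60$ and constant for $\gamma\ge0.86$.

Part (iv) describes a staircase whose $k$th step corresponds to $k$ inputs per gate. For any fixed $k$, the two conditions on $\gamma$ overlap when $p$ is small enough, and the ratio of the two bounds tends to $1$ as $p\to0$.

\subsection{Discussions}

The lower bounds use only the first layer and hold for every $\epsilon<1$. The upper bounds allow any polynomial number of gates and have vanishing error. Wherever they match, an entire computation therefore needs no more space than surviving the first layer of noise.

Like the converse in \cite{UNC}, ours needs unencoded inputs and initially unentangled ancillas. It does not restrict computations on classical or previously encoded data. The scheme treats every operation on $g$ qubits as one gate, and we make no claim about decomposing these gates into smaller noisy ones.

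\section{Proof of Proposition~\ref{prop:conv}}
\label{sec:conv}

Absorb $U^\dagger$ into $\mc D$, and let the input be maximally entangled with a reference. The average pure-state fidelity of the circuit is $(2^dF_e+1)/(2^d+1)$, where $F_e$ is its entanglement fidelity \cite{HHH}. Hence $F_e\ge1-\epsilon-2^{-d}$. If the first layer is chosen at random, fix a choice that maximizes $F_e$.

Let gate $i$ of the first layer receive $k_i\le g$ input qubits and output $n_i\le g$ qubits. Then $\sum_ik_i=d$ and $\sum_in_i\le N$. After the noise, the state is a product $\bigotimes_i\rho_{\ms R_i\ms B_i}$. Here $\ms R_i$ is the reference of the inputs of gate $i$, and $\ms B_i$ contains its noisy outputs and its classical outcome. The rest of the circuit is a decoder acting on all the $\ms B_i$.

By \cite{KRS}, the best fidelity with $\Phi$ that a decoder on $\ms B$ can obtain from a state $\rho_{\ms{RB}}$ is
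\[
\frac1{\dim\ms R}\min\{\tr Y:\ I_{\ms R}\otimes Y\ge\rho_{\ms{RB}}\}.
\]
A tensor product of feasible matrices $Y_i$ is feasible for the product state. So $F_e$ is at most the product of the best fidelities of the individual gates. Conditioned on its classical outcome, gate $i$ prepares the state of an $(n_i,k_i)$ code. Therefore
\[
F_e\le\prod_{i:k_i\ge1}\big(1-e(n_i,k_i)\big),\qquad\text{and so}\qquad\sum_{i:k_i\ge1}e(n_i,k_i)\le\Lambda .
\]

At most $\Lambda/\theta$ gates have $e(n_i,k_i)>\theta$, and together they receive at most $g\Lambda/\theta<d$ inputs. Every other gate with $k_i\ge1$ has $n_i\ge k_i\,\sigma(g,\theta)$. Summing over those gates proves the proposition. \qed

\section{Proof of Proposition~\ref{prop:ach}}
\label{sec:ach}

We first record three known tools.

\begin{lemma}
\label{lem:pauli}
An $(n,k)$ code with error $e$ can carry $k$ qubits from one gate to the next on $n$ wires, so that the qubits undergo a random Pauli error that is non-trivial with probability $e$.
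\end{lemma}

\begin{proof}
The first gate prepares $\Psi_{\ms{RA}}$, performs a Bell measurement on the data and $\ms R$, and outputs $\ms A$. The next gate decodes and applies the teleportation correction. This is teleportation through the decoded state. It gives the Pauli channel whose probabilities are the Bell-basis weights of that state \cite{BB}.
\end{proof}

\begin{lemma}
\label{lem:pos}
If $0<R<Q(\mc N)$, then $\underline E(R)>0$.
\end{lemma}

\begin{proof}
Take $R<R'<Q(\mc N)$. For some $\delta>0$, there are stabilizer codes of all large lengths, with a fixed rate above $R/R'$, that correct a fraction $\delta$ of errors \cite{CS}. Send their qubits in groups by Lemma~\ref{lem:pauli}, using a fixed code of rate at least $R'$ and error below $\delta/2$. By Hoeffding's inequality, more than a fraction $\delta$ of the groups fail only with exponentially small probability.
\end{proof}

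\begin{lemma}[\cite{Got98,AGP,Got10}]
\label{lem:ft}
Every stabilizer code of distance at least $2t+1$ has finite, classically controlled gadgets, made of one- and two-qubit operations, for error correction (EC), logical $|0\rangle$ preparation, logical Pauli measurement and logical Clifford$+T$ gates on at most two blocks. They have the following properties.

(i) An EC with $j\le t$ faults leaves the block within $j$ errors of the code space. If its input has $i\le t-j$ errors, it preserves the logical state.

(ii) A circuit of gadgets separated by ECs is logically correct if each extended rectangle, i.e., each gadget together with its adjacent ECs, has at most $t$ faults. Idle steps may be included in the gadgets.
\end{lemma}

Steps 1 and 2 below work for any $(n,k)$ code with $n$ as in the proposition, $k>w$, and error at most $d^{-b}$, where $b\in(0,2]$ is a constant. Step 3 uses $b=1+\eta$, and Step 4 uses a smaller $b$.

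\paragraph{Step 1: cells and links.}
A \emph{cell} uses one gate in each layer. The gate decodes a block of $n$ wires, operates on the $k$ decoded qubits, and encodes them again by Lemma~\ref{lem:pauli}. It may also receive one \emph{message} and send one. A message is a single qubit carried on $\lfloor\eta n\rfloor$ wires, so the gate has size at most $(1+\eta)n\le g$.

By Lemmas~\ref{lem:pauli} and \ref{lem:pos}, a message suffers a Pauli error with probability at most $d^{-c}$, where $c>0$ depends only on $\mc N,\eta,C$. Choose an integer $s$ with $c(s+1)\ge3$. Let $w$ be the length of a stabilizer code that protects one qubit against $s$ errors. Each cell reserves $w$ of its qubits as workspace, and the other $k-w$ are its \emph{residents}.

To send a resident to another cell, encode it in the workspace and send the $w$ shares in $w$ consecutive messages. The receiver collects them in its own workspace and decodes. It can then apply a two-qubit gate with one of its residents and return the qubit in the same way. Workspaces are reset before each use.

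A \emph{step} is a layer of one- and two-qubit operations on disjoint residents. The operations between different cells form a multigraph of degree at most $k$. Greedy edge colouring splits it into $2k$ matchings, which we serve one after another. Thus, a step fits in a fixed schedule of $O(kw)=O(\log d)$ layers.

Draw the Pauli errors of all blocks and all message slots in advance. Call a cell \emph{bad} in a step if its block has an error during that step, or if more than $s$ of its $w$ outgoing messages have errors in one of the transfer windows. These events are independent across cells and steps. Each has probability at most
\[
\tau=O(\log d)\big(d^{-b}+2^wd^{-3}\big)=O(d^{-b}\log d).
\]

An operation is executed exactly unless one of its residents belongs to a bad cell. Moreover, a fixed Pauli error factors over qubits, and workspaces are reset. Hence a bad cell amounts to faults only at the operations, including identities, on its own residents.

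\paragraph{Step 2: the outer code.}
Choose $t$ with $b(t+1)/2>C+2$. Fix a CSS code of distance at least $2t+1$ that encodes $\ell$ qubits in $m\le(1+\eta)\ell$ qubits \cite{CS}. We use $\lceil d/\ell\rceil$ blocks of this code. Arrange the cells in $m$ rows, and make the $i$th qubit of every outer block a resident in row $i$. No cell then holds two qubits of the same outer block.

As in \cite{Got14}, the blocks share their ancillas. Provide $\lceil d/\log^2d\rceil$ ancilla registers, each large enough for any gadget of Lemma~\ref{lem:ft}, with a separate cell for each ancilla qubit. These use $o(d)$ wires. For large $d$, the total width is at most
\begin{equation}
(1+\eta)n\,m\Big(\frac{d}{\ell(k-w)}+2\Big)+o(d)\le(1+\eta)^3\frac{nd}{k-w}.
\label{eq:width}
\end{equation}

A \emph{round} applies one logical gate, while the other blocks idle, and then performs EC on all blocks in $O(\log^2d)$ batches. Gadgets are padded to a fixed duration. Each extended rectangle thus involves a fixed set of $O(\log^2d)$ pairs of a cell and a step. It contains at most two outer data blocks, so each bad pair causes at most two faults in it. The probability that it has more than $t$ faults is therefore at most
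\begin{equation}
\big(O(\log^2d)\,\tau\big)^{(t+1)/2}=o(d^{-C-2}).
\label{eq:rect}
\end{equation}
There are $O(d^{C+1})$ rectangles. By Lemma~\ref{lem:ft}, the encoded computation is correct with probability $1-o(1)$.

\paragraph{Step 3: input and output.}
Take $b=1+\eta$. The first layer makes the input qubits residents of their cells. All outer blocks are then encoded in parallel by an in-place Clifford circuit of $O(1)$ steps.

At the end, each outer block is decoded in $O(1)$ steps by inverting that circuit, measuring the syndrome qubits and applying a Pauli correction. We count this decoding and the preceding EC as one more rectangle. Finally, the noiseless layer $\mc D$ decodes each cell.

The outer encoding and decoding are not fault-tolerant. However, there are only $O(d)$ cells, so none is bad during these steps except with probability $O(d\tau)=o(1)$. With probability $1-o(1)$ over the Pauli errors, the output is then exactly $U\rho U^\dagger$ for every $\rho$. Together with \eqref{eq:width}, this proves the first claim.

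\paragraph{Step 4: dephasing noise without workspace.}
If $k\ge w(1+\eta)/\eta$, the second claim follows from the first. So assume $k$ is below this constant.

Keep the inputs in $\lceil d/k\rceil$ \emph{holding cells}, which use the given $(n,k)$ code and have no workspace. Build a separate computer by Steps 1 and 2 from an $(n,\lceil nQ(\mc N)/2\rceil)$ code. By Lemma~\ref{lem:pos}, its error can be taken to be at most $d^{-b}$ for some constant $0<b\le\min\{c,2\}$. This computer has width $O(d)$. The total width is
\[
(1+\eta)n\lceil d/k\rceil+O(d)\le(1+\eta)^2nd/k .
\]

It remains to move qubits between the holding cells and the outer code. We use repeated parity measurements that preserve the noise bias, an idea from \cite{AP}. A \emph{probe} is a message encoded in the repetition code $|\pm\rangle\mapsto|\pm\rangle^{\otimes\lfloor\eta n\rfloor}$. It suffers only $Z$ errors. After decreasing $b$ if needed, their probability is at most $d^{-b}$ per layer.

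Let $\bar X$ be a logical operator of the outer CSS code that is a product of $X$ operators. To measure $X\otimes\bar X$ on a held qubit and an outer block, start a probe in $|+\rangle$. Pass it through the holding cell and through the cells containing the support of $\bar X$. At each of these qubits apply
\[
|+\rangle\langle+|\otimes I+|-\rangle\langle-|\otimes Z,
\]
with the probe as the second factor. Then measure $X$ on the probe.

Errors on the probe commute with these gates, so they can only flip the reported outcome. Errors on the outer block can be moved before or after the measurement, since each qubit is visited once. We count an error on the probe as one more independent bad event, of probability $O(d^{-b})$, that causes one fault.

Each probe visits $O(1)$ cells, and each cell serves $O(\log d)$ outer blocks. By greedy colouring, one probe for every outer block can be run in $O(\log d)$ layers without two probes meeting. We treat these layers as a step.

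To load the inputs, prepare all logical qubits in $|0\rangle$ by Lemma~\ref{lem:ft}. For each of the $\ell$ logical positions in turn, repeat an EC followed by the measurement of $X\otimes\bar X$ a total of $2t+1$ times. Take the majority outcome, and then measure $Z$ on the held qubit. Ideal measurements of this kind teleport the held qubit into the logical position, up to a known Pauli operator, which we correct.

Suppose that the holding cells have no errors and that an outer block has at most $t$ faults during its entire loading. Its error then always has weight at most $t$. The first repetition projects the logical state onto an eigenspace of $X\otimes\bar X$, and later repetitions preserve it. At least $t+1$ repetitions, including their ECs, have no faults. By Lemma~\ref{lem:ft}(i), these report the true eigenvalue, so the teleportation is correct.

To unload, prepare the held qubit in $|0\rangle$, measure $X\otimes\bar X$ in the same way, measure the logical $Z$ by Lemma~\ref{lem:ft}, and correct the held qubit. The same argument applies, with faults counted from the last EC of the computation.

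Loading and unloading take $O(\log^2d)$ steps, so \eqref{eq:rect} bounds the probability of more than $t$ faults for each outer block. During these steps, some holding cell has an error with probability $O(d\cdot d^{-1-\eta}\log^3d)=o(1)$. The layer $\mc D$ decodes the holding cells. This completes the proof. \qed

\section{Proof of Proposition~\ref{prop:deph}}
\label{sec:deph}

The lower bounds rest on the following theorem, which is proved in Appendix~\ref{app:plotkin}. It assumes no stabilizer structure or non-degeneracy.

\begin{theorem}
\label{thm:plotkin}
For dephasing noise with $0<p<1/2$ and all $n,k\ge1$,
\[
e(n,k)\ge\frac{\sqrt p}{8(n+1)}\,2^{-n(c_kB+1/2)}.
\]
\end{theorem}

For $k=1$, we use the usual sphere-packing argument instead. Let $F_a$ be the fidelity of a code when the error $Z^a$ occurs. A uniformly random $a\in\{0,1\}^n$ breaks all entanglement, so $\sum_a(1-F_a)\ge2^{n-1}$. By Chebyshev's inequality, at most $2^{n-2}$ strings have weight above $n/2+\sqrt n$. Every other string has probability at least $(p(1-p))^{n/2}(p/(1-p))^{\sqrt n}$. Thus $e(n,1)\ge2^{-nB-O(\sqrt n)}$.

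Combining the two bounds, for every fixed $j$ and all $n\le g$,
\begin{equation}
e(n,j)\ge2^{-na_j}\,d^{-o(1)}.
\label{eq:aj}
\end{equation}

If $\gamma<1/B$, then \eqref{eq:aj} with $j=1$ gives $\sigma(g,d^{-1+\xi})=\infty$ for small $\xi>0$. Proposition~\ref{prop:conv} gives (i).

Next, let $\gamma<1/a_{k+1}$ and $\theta=d^{-1+\xi}$ with $\xi>0$ small. By \eqref{eq:aj} and monotonicity, an $(n,j)$ code with $n\le g$ and error at most $\theta$ has $j\le k$. It also has $n\ge(1-\xi-o(1))(\log d)/a_j$. The sequence $ja_j$ increases, because
\[
\frac{(j+1)c_{j+1}}{jc_j}=\Big(1+\frac1j\Big)\Big(1-\frac1{2^{j+1}-1}\Big)>1 .
\]
Hence $\sigma(g,\theta)\ge(1-\xi-o(1))(\log d)/(ka_k)$. Proposition~\ref{prop:conv}, with $\xi\to0$, gives the necessity in (iv).

For the upper bounds, use a binary linear $[n,k]$ code of distance $\Delta$ in the basis $|\pm\rangle$. Dephasing acts on this basis as a binary symmetric channel. Syndrome decoding and the Bhattacharyya union bound give
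\begin{equation}
e(n,k)\le2^{k-B\Delta}.
\label{eq:bhatt}
\end{equation}

The simplex code has length $2^k-1$ and distance $2^{k-1}$, so repeating it gives $\Delta\ge c_kn-2^{k-1}$. Take $n=\lceil(1+2\eta)(\log d)/(c_kB)\rceil$. Then $e(n,k)\le d^{-1-\eta}$ for large $d$. If $\gamma>1/(c_kB)$ and $\eta$ is small, we also have $(1+\eta)n\le g$. The dephasing case of Proposition~\ref{prop:ach} gives the sufficiency in (iv).

Part (ii) follows from (iv), using a large $k$ for necessity, since $a_k\to(B+1)/2$, and $k=1$ for sufficiency.

For (iii), choose $\delta<1/2$ with $\delta B>1/\gamma$. The Gilbert--Varshamov bound gives linear codes of relative distance $\delta$ at every small enough rate $R>0$. By \eqref{eq:bhatt}, $\underline E(R)\ge\delta B-R>1/\gamma$ for small $R$, and Corollary~\ref{cor:exp} applies. \qed

\section{Conclusion and Future Work}
\label{sec:concl}

For unencoded inputs and gates of logarithmic size, we bounded the space overhead from both sides using codes of length about $g$ and error about $1/d$. The bounds meet wherever the reliability function strictly crosses $1/\gamma$ at a positive rate. For weak dephasing, they also reveal a logarithmic phase between impossibility and constant overhead.

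We have not located the end of this phase within $[2/(B+1),2/B]$, nor shown that the phase exists for all $p<1/2$. It would also be interesting to extend Proposition~\ref{prop:ach} to sub-exponential depth, and to find the optimal overhead when entangled ancillas may be prepared before the input arrives.

\appendix

\section{Proof of Theorem~\ref{thm:plotkin}}
\label{app:plotkin}

The proof constructs an observable that detects correlations between the reference and the environment. Its expectation is then bounded by a Fourier version of Plotkin's averaging argument \cite{Plotkin}.

Put $K=2^k$ and $\beta=2^{-B}$. Write an optimal pure code state as $\sum_xv_x\otimes|x\rangle$, with $x\in\{0,1\}^n$ and $v_x\in\mathbb C^K$. Define
\[
\mu_x=\|v_x\|^2,\qquad\mu_*=\max_x\mu_x,\qquad M=\sum_x\mu_x^2 .
\]
Since $\mu$ is a probability distribution,
\begin{equation}
M\ge\max\{\mu_*^2,2^{-n}\}\ge\mu_*2^{-n/2}.
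\label{eq:M}
\end{equation}
Define the traceless Hermitian matrices
\[
f(x)=v_xv_x^\dagger-\frac{\mu_x}KI,\qquad\hat f(u)=\sum_x(-1)^{u\cdot x}f(x).
\]
Let $p_a=p^{|a|}(1-p)^{n-|a|}$. With strings added modulo $2$, set
\[
S=\sum_{a,b}\frac{p_ap_b}{p_a+p_b}\,\|\hat f(a+b)\|_2^2 .
\]

\paragraph{Bounding the error by $S$.}
The channel has the dilation $|x\rangle\mapsto|x\rangle\otimes\phi_x$, where $\phi_x=\sum_a\sqrt{p_a}(-1)^{a\cdot x}|a\rangle$ lies in the environment $\ms E$. Let $P=\sum_ap_a|a\rangle\langle a|$. Since $\sum_x\phi_x\phi_x^\dagger=2^nP$,
\begin{equation}
\rho_{\ms{RE}}=\sum_xv_xv_x^\dagger\otimes\phi_x\phi_x^\dagger\le I\otimes\rho_{\ms E}\le2^n\mu_*\,I\otimes P .
\label{eq:dom}
\end{equation}
Consider the Hermitian operator
\[
W=\sum_{a,b}\frac{\sqrt{p_ap_b}}{p_a+p_b}\,\hat f(a+b)\otimes|a\rangle\langle b|
\]
on $\ms{RE}$. It satisfies $\tr_{\ms R}W=0$. The $(a,b)$ block of $\rho_{\ms{RE}}$ differs from $\sqrt{p_ap_b}\,\hat f(a+b)$ by a multiple of $I$, so $\tr(W\rho_{\ms{RE}})=S$. Symmetrizing in $a$ and $b$ also gives
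\begin{equation}
\tr\big(W^2(I\otimes P)\big)=\sum_{a,b}p_a\frac{p_ap_b}{(p_a+p_b)^2}\|\hat f(a+b)\|_2^2=\frac S2 .
\label{eq:W2}
\end{equation}

Dilate the decoder too, and let $\psi$ be the final pure state. Write $\psi=\psi_0+\psi_1$, where $\psi_0$ is the projection onto $\Phi_{\ms{RL}}$. Then $\|\psi_1\|^2=e(n,k)$. The marginal of $\psi_0$ on $\ms{RE}$ is $(I/K)\otimes\omega$ for some $0\le\omega\le\rho_{\ms E}$. Hence $\langle\psi_0,W\psi_0\rangle=0$.

By \eqref{eq:dom} and \eqref{eq:W2}, both $\|W\psi\|^2$ and $\|W\psi_0\|^2$ are at most $2^{n-1}\mu_*S$. Therefore
\[
S=\langle\psi_1,W\psi\rangle+\langle\psi_0,W\psi_1\rangle\le2\sqrt{e(n,k)\,2^{n-1}\mu_*S},
\]
which gives
\begin{equation}
e(n,k)\ge\frac S{2^{n+1}\mu_*}.
\label{eq:eS}
\end{equation}

\paragraph{The mean Fourier weight.}
For all $x,y$,
\[
\tr f(x)f(y)=|\langle v_x,v_y\rangle|^2-\frac{\mu_x\mu_y}K\ge-\frac{\mu_x\mu_y}K .
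\]
The equality with $x=y$ and Parseval's identity give
\begin{equation}
\sum_u\|\hat f(u)\|_2^2=2^n(1-1/K)M\ge2^{n-1}M .
\label{eq:pars}
\end{equation}
Let $x^{(i)}$ be $x$ with bit $i$ flipped. By Cauchy--Schwarz, $\sum_x\mu_x\mu_{x^{(i)}}\le M$. Hence
\[
\sum_u(n-2|u|)\|\hat f(u)\|_2^2=2^n\sum_{i=1}^n\sum_x\tr f(x)f(x^{(i)})\ge-\frac{2^nnM}K .
\]
Thus, under the distribution proportional to $\|\hat f(u)\|_2^2$, the mean of $|u|$ is at most $\frac n2\big(1+\frac1{K-1}\big)=c_kn$.

\paragraph{Bounding $S$.}
Fix $u$ of weight $j$, and consider $\sum_ap_ap_{a+u}/(p_a+p_{a+u})$. The coordinates outside the support of $u$ contribute a factor $1$. On the support, keep only the strings of weight $\lceil j/2\rceil$. There are at least $2^j/(j+1)$ of them. For these strings $p_a\le p_{a+u}$, so each contributes at least $\frac12\sqrt p\,(p(1-p))^{j/2}$. Hence
\[
\sum_a\frac{p_ap_{a+u}}{p_a+p_{a+u}}\ge\frac{\sqrt p}{2(n+1)}\,\beta^{|u|}.
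\]
The function $j\mapsto\beta^j$ is convex and decreasing. Jensen's inequality and \eqref{eq:pars} now give
\[
S\ge\frac{\sqrt p}{2(n+1)}\,2^{n-1}M\,\beta^{c_kn}.
\]
Substituting this and \eqref{eq:M} into \eqref{eq:eS} proves the theorem. \qed

\section{Proofs of Corollaries~\ref{cor:exp}--\ref{cor:erasure}}
\label{app:cor}

We use the standard Fano bound. If a code with $k$ logical qubits has error $e$ and channel output $\ms B$, then
\begin{equation}
-H(\ms R|\ms B)\ge k-2ke-h_2(e).
\label{eq:fano}
\end{equation}
Indeed, $k-H(\ms R|\ms B)$ is the relative entropy between $\rho_{\ms{RB}}$ and $2^{-k}I\otimes\rho_{\ms B}$. After decoding, these states pass the test $\Phi$ with probabilities $1-e$ and $4^{-k}$. Data processing gives \eqref{eq:fano}.

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
Suppose $\overline E(R)<a<1/\gamma$, and put $\theta=d^{-(1+a\gamma)/2}$. There is an $n_0$ such that $e(n,k)\ge2^{-an}>\theta$ whenever $n_0\le n\le g$ and $k>Rn$.

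For each $n<n_0$, the error $e(n,\lfloor Rn\rfloor+1)$ is positive, since otherwise repeating that code would give $\overline E(R)=\infty$. These finitely many errors exceed $\theta$ for large $d$. Hence $\sigma(g,\theta)\ge1/R$. As $g/\theta=o(d)$, Proposition~\ref{prop:conv} gives necessity.

If $\underline E(R)>1/\gamma$, take $n=\lfloor g/(1+\eta)\rfloor$ and $k=\lceil Rn\rceil$. For small $\eta$ and large $d$, we have $e(n,k)\le d^{-1-\eta}$. Since $n/(k-w)\to1/R$, Proposition~\ref{prop:ach} gives sufficiency.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ends}]
(i) We use \cite[Theorem 1]{FMS}. For each non-unitary qubit channel, it gives a $q\in(0,1]$ with the following property. Any memory of width $n$ and length $T\ge(2/q)^{2n}$ is at distance at least $1/128$ from the qubit identity channel in induced trace norm. This holds with ideal encoding and decoding, arbitrary operations between noise layers, and noiseless classical memory.

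Applying Lemma~\ref{lem:pauli} $T$ times gives a memory at distance at most $2Te(n,1)$. Hence $e(n,1)\ge2^{-C'(n+1)}$ for a constant $C'$. For $g\le(\log d)/(3C')$ and large $d$, it follows that $\sigma(g,d^{-1/2})=\infty$. Proposition~\ref{prop:conv} applies.

(ii) Put $\theta=\sqrt{g/d}=o(1)$. By \eqref{eq:fano}, a code with error at most $\theta$ satisfies
\[
k\big(1-2\theta-h_2(\theta)\big)\le I_c(\mc N^{\otimes n})\le nQ(\mc N).
\]
Proposition~\ref{prop:conv} gives necessity. For sufficiency, take any $0<R<Q(\mc N)$. By Lemma~\ref{lem:pos}, Corollary~\ref{cor:exp} applies with a large constant $\gamma$, and $g\ge\gamma\log d$ for large $d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:erasure}]
The erasure reliability function above the critical rate is known \cite{MF}. We derive the estimates needed here for completeness.

For a pure code state, let $H_j$ be the average entropy of $j$ of its $n$ transmitted qubits. Conditioned on exactly $j$ erasures, $-H(\ms R|\ms B)=H_{n-j}-H_j$. For $j\le n/2$, this is at most $n-2j$ by subadditivity. For $j>n/2$, it is at most $0$, by weak monotonicity applied to two disjoint sets of $n-j$ qubits.

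So for $j>(n-k)/2$, it is at most $k-1$. By \eqref{eq:fano}, the conditional error $e$ then satisfies $2ke+h_2(e)\ge1$, which forces $e\ge1/(10k)$. With $J\sim\mathrm{Bin}(n,p)$, we obtain
\begin{equation}
e(n,k)\ge\frac1{10k}\Pr\Big[J>\frac{n-k}2\Big].
\label{eq:erasure}
\end{equation}
In particular, $e(g,1)\ge d^{-\gamma D(1/2\|p)-o(1)}$. Proposition~\ref{prop:conv} then gives the impossibility claim.

Conversely, a fixed non-trivial Pauli operator has zero syndrome for a random $[[n,k]]$ stabilizer code with probability at most $2^{k-n}$. At most $4^J$ Pauli operators are supported on the erased qubits. Hence, for every $\lambda\in[1,4]$,
\[
e(n,k)\le\mathbb E\min\{1,4^{J-(n-k)/2}\}\le\lambda^{-(n-k)/2}(1-p+p\lambda)^n .
\]
For $r\in(p,r_*)$, the value $\lambda=\frac{r(1-p)}{p(1-r)}$ lies in $[1,4]$. Using it, together with \eqref{eq:erasure}, gives $E(1-2r)=D(r\|p)$. This is strictly increasing in $r$, so Corollary~\ref{cor:exp} gives the formula. Finally, $r_*=1/2$ exactly when $p\ge1/5$.
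\end{proof}

\end{document}
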